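# A Short Proof of the Corrected Variance Formula for Shifted Random Maclaurin

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted Random Maclaurin (SRM) builds compact bilinear features by combining $K$ cyclic shifts of $D$ pairs of random sign projections. The main theorem of Yu, Li, and Li (2021) states the exact factor by which SRM reduces the variance of Random Maclaurin (RM) for a pair of input vectors. That identity is false as printed: on a two-dimensional example it gives $9/10$, while the true factor is $5/6$. We correct its parameter $t$ and prove the resulting exact identity, for $K\le D$, with one application of the law of total variance. The conclusion that SRM never has larger variance than RM with the same projection matrices remains true. For $K\le D$ and non-orthogonal inputs, we also show that the printed factor is a valid upper bound on non-negative features, and that it becomes exact if the signs are replaced by random fourth roots of unity.

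## Introduction

Bilinear pooling (Lin, RoyChowdhury, and Maji 2015) describes an image by the second moments of its local features. Comparing two such descriptions requires the kernel $\langle\mathbf x,\mathbf y\rangle^2$ for local features $\mathbf x,\mathbf y\in\mathbb R^d$. RM (Kar and Karnick 2012) estimates this kernel from two random sign matrices with $D$ rows, pairing each row of the first with one row of the second. SRM (Yu, Li, and Li 2021) pairs it with $K$ cyclically consecutive rows. Theorem 1 of the SRM paper asserts that

$$\mathrm{Var}\langle\phi_{\rm SRM}(\mathbf x),\phi_{\rm SRM}(\mathbf y)\rangle=\epsilon(t_0)\,\mathrm{Var}\langle\phi_{\rm RM}(\mathbf x),\phi_{\rm RM}(\mathbf y)\rangle, \tag{1}$$

where, in our notation,

$$\epsilon(t)=\frac1K+\frac{K-1}{K}\cdot\frac{2}{t+2},\qquad t_0=\frac{\|\mathbf x\|^2\|\mathbf y\|^2-\langle\mathbf x\odot\mathbf x,\mathbf y\odot\mathbf y\rangle}{\langle\mathbf x,\mathbf y\rangle^2}.$$

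Here $\odot$ is the entrywise product. The expression for $t_0$ presupposes $\langle\mathbf x,\mathbf y\rangle\ne0$, and the shifts are distinct only when $K\le D$.

**Eq. (1) is false even under these two conditions, so it cannot be proved as printed.** The function $\epsilon$ is correct, but its argument must be

$$t=\frac{\|\mathbf x\|^2\|\mathbf y\|^2+\langle\mathbf x,\mathbf y\rangle^2-2\langle\mathbf x\odot\mathbf x,\mathbf y\odot\mathbf y\rangle}{\langle\mathbf x,\mathbf y\rangle^2}. \tag{2}$$

We prove the corrected statement at full strength, as an exact identity for arbitrary real inputs. The idea is to hold the second projection matrix fixed. The SRM estimate then becomes a weighted sum of independent variables, and the dependence between shifts never has to be analyzed. Our contributions are as follows.

- We give a short, self-contained proof of the exact variance of SRM for $K\le D$ (Theorem 1). One substitution extends it to every $K$ (Remark 1).
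- We refute Eq. (1) by a direct calculation. For $K\le D$ and non-orthogonal inputs, we determine exactly when it holds and show that it is an upper bound on non-negative features (Corollary 1).
- For $K\le D$ and non-orthogonal inputs, the same proof gives Eq. (1) unchanged for a complex version of SRM (Theorem 2).

Like the original theorem, all our results concern one pair of fixed vectors $\mathbf x,\mathbf y$.

## Related Work

Gao et al. (2016) introduced compact bilinear pooling using RM and Tensor Sketch (Pham and Pagh 2013). Wacker, Kanagawa, and Filippone (2024) derived exact variances for real and complex RM sketches. Their formulas contain the unshifted case $K=1$ of both our theorems. The variance of a single projection, Eq. (4) below, is also an instance of the formula of Hutchinson (1989) for trace estimation. Its counterpart for random phases appears in Iitaka and Ebisuzaki (2004). We derive both again to keep the paper self-contained.

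A second line of work studies the reuse of samples. In its terminology, SRM is an incomplete two-sample U-statistic with a balanced design (Hoeffding 1948; Blom 1976; Lee 1990). For $K=D$ it is a product of two independent sample means. This is a product-form estimator (Kuntz, Crucinio, and Johansen 2022), whose variance follows from Goodman (1960).

The proceedings version of Yu, Li, and Li (2021) states its theorem without proof, and we know of no proof or correction elsewhere. Our point of comparison is therefore the standard U-statistic calculation. That calculation sorts pairs of summands by the samples they share, evaluates a covariance for each type, and counts the pairs of each type. Alternatively, it constructs the Hoeffding decomposition and computes the norms of its components. Our proof needs neither the classification and counting nor the decomposition. Conditioning is itself a textbook device, and what we contribute is its short application to SRM together with the correction.

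## Random Maclaurin

Fix $\mathbf x,\mathbf y\in\mathbb R^d$ and write

$$\mu=\langle\mathbf x,\mathbf y\rangle,\qquad s=\sum_p x_p^2y_p^2,\qquad v=\|\mathbf x\|^2\|\mathbf y\|^2+\mu^2-2s.$$

For $\mu\neq0$, Eq. (2) reads $t=v/\mu^2$. Let $\mathbf W_1,\mathbf W_2\in\{-1,1\}^{D\times d}$ have independent uniform entries. The RM feature is

$$\phi_{\rm RM}(\mathbf x)=\frac1{\sqrt D}(\mathbf W_1\mathbf x)\odot(\mathbf W_2\mathbf x).$$

We begin with a single row $\mathbf w$. Since $w_p^2=1$,

$$\langle\mathbf w,\mathbf x\rangle\langle\mathbf w,\mathbf y\rangle=\mu+\sum_{p<q}(x_py_q+x_qy_p)\,w_pw_q. \tag{3}$$

The variables $w_pw_q$ with $p<q$ have mean zero and variance one. They are uncorrelated, because a product of two different ones contains some sign exactly once. Hence (3) has mean $\mu$ and variance

$$\sum_{p<q}(x_py_q+x_qy_p)^2=\underbrace{\sum_{p\ne q}x_p^2y_q^2}_{\|\mathbf x\|^2\|\mathbf y\|^2-s}+\underbrace{\sum_{p\ne q}x_py_px_qy_q}_{\mu^2-s}=v. \tag{4}$$

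In particular, $v\ge0$. Now put

$$a_i=(\mathbf W_1\mathbf x)_i(\mathbf W_1\mathbf y)_i,\qquad b_i=(\mathbf W_2\mathbf x)_i(\mathbf W_2\mathbf y)_i.$$

These $2D$ variables are independent, each with mean $\mu$ and variance $v$. No other property of the projections will be used.

## Shifted Random Maclaurin (SRM)

With row indices taken modulo $D$, the SRM feature has the $KD$ coordinates

$$\phi_{\rm SRM}(\mathbf x)_{i,k}=\frac{(\mathbf W_1\mathbf x)_i\,(\mathbf W_2\mathbf x)_{i+k}}{\sqrt{KD}},\qquad 1\le i\le D,\quad 0\le k<K.$$

This is the map of Algorithm 3 in Yu, Li, and Li (2021). The direction of the shift plays no role below. Write $S_K=\langle\phi_{\rm SRM}(\mathbf x),\phi_{\rm SRM}(\mathbf y)\rangle$, so that $S_1$ is the RM estimate.

**Theorem 1.** *For all $\mathbf x,\mathbf y\in\mathbb R^d$ and $1\le K\le D$,*

$$\mathrm{Var}(S_K)=\frac vD\Big(2\mu^2+\frac vK\Big). \tag{5}$$

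*Consequently, if $\mu\ne0$, then*

$$\mathrm{Var}(S_K)=\epsilon(t)\,\mathrm{Var}(S_1),\qquad t=v/\mu^2\ge0,\qquad \epsilon(t)\le1.$$

*If $\mu=0$, then $\mathrm{Var}(S_K)=\mathrm{Var}(S_1)/K$.*

*Proof.* By definition,

$$S_K=\frac1D\sum_{i=1}^D a_ic_i,\qquad\text{where}\quad c_i=\frac1K\sum_{k=0}^{K-1}b_{i+k}.$$

Each $c_i$ averages $K$ independent variables, so $\mathrm E(c_i^2)=\mu^2+v/K$. A shift preserves the sum of the $b_i$, so $\sum_ic_i=\sum_ib_i$. Given $\mathbf W_2$, the $c_i$ are constants and the $a_i$ remain independent. The law of total variance therefore gives

$$\begin{aligned}\mathrm{Var}(S_K)&=\mathrm E\big[\mathrm{Var}(S_K\mid\mathbf W_2)\big]+\mathrm{Var}\big[\mathrm E(S_K\mid\mathbf W_2)\big]\\&=\mathrm E\Big[\frac v{D^2}\sum_ic_i^2\Big]+\mathrm{Var}\Big[\frac\mu D\sum_ib_i\Big]=\frac vD\Big(\mu^2+\frac vK\Big)+\frac{\mu^2v}{D}.\end{aligned}$$

This is (5). Comparing it with its case $K=1$ gives the factor $1/K$ when $\mu=0$, and otherwise the factor $(2+t/K)/(2+t)=\epsilon(t)\le1$. ∎

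**Remark 1 (any number of shifts).** For arbitrary $K\geq1$, write $K=mD+r$ with $0\le r<D$. The sum defining $c_i$ contains $r$ of the $b_j$ exactly $m+1$ times and the others exactly $m$ times. Thus $\mathrm E(c_i^2)=\mu^2+\kappa v$, where

$$\kappa=\frac{r(m+1)^2+(D-r)m^2}{K^2}=\frac1D+\frac{r(D-r)}{DK^2}.$$

The rest of the proof is unchanged, so $\mathrm{Var}(S_K)=v(2\mu^2+\kappa v)/D$. Since $\kappa$ is a sum of squares of non-negative weights that add up to one, $\kappa\le1$. Hence $\mathrm{Var}(S_K)\le\mathrm{Var}(S_1)$ for every $K$. For $K>D$ we have $\kappa\ge1/D>1/K$, so (5) does need $K\le D$ unless $v=0$.

## From the Corrected Formula to the Printed One

**A counterexample.** The following calculation does not use Theorem 1. Take $\mathbf x=\mathbf y=(1,1)$ and $D=K=2$. Then $a_1,a_2,b_1,b_2$ are independent and uniform on $\{0,4\}$.

The product $a_ib_i$ equals $16$ with probability $1/4$ and $0$ otherwise, so it has variance $48$. Hence

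$$\mathrm{Var}(S_1)=\mathrm{Var}\Big(\frac{a_1b_1+a_2b_2}{2}\Big)=24.$$

Next, $S_2=\frac{a_1+a_2}{2}\cdot\frac{b_1+b_2}{2}$. The two factors are independent, each with mean $2$ and second moment $6$, so

$$\mathrm{Var}(S_2)=6^2-2^4=20.$$

The ratio is $5/6$. However, $t_0=1/2$, so Eq. (1) predicts $9/10$. The corrected parameter is $t=1$, which gives $5/6$.

**When the printed formula applies.** The numerator of $t_0$ is the first of the two sums in (4). The second sum accounts for the whole discrepancy:

$$t-t_0=\frac{\mu^2-s}{\mu^2}=\frac1{\mu^2}\sum_{p\ne q}x_py_px_qy_q. \tag{6}$$

**Corollary 1.** *Let $1\le K\le D$ and $\mu\ne0$. Eq. (1) holds if and only if $K=1$, $v=0$, or $\mu^2=s$. If $\mathbf x$ and $\mathbf y$ have non-negative entries, then*

$$\mathrm{Var}(S_K)\le\epsilon(t_0)\,\mathrm{Var}(S_1)\le\mathrm{Var}(S_1).$$

*Proof.* If $K=1$, then $\epsilon$ is identically one. If $v=0$, both variances vanish. Otherwise $\mathrm{Var}(S_1)>0$ and $\epsilon$ is strictly decreasing on $[0,\infty)$, so by Theorem 1, Eq. (1) is equivalent to $t=t_0$. By (6), this means $\mu^2=s$. For non-negative entries, (6) gives $t\ge t_0\ge0$, and hence $\epsilon(t)\le\epsilon(t_0)\le1$. ∎

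For the all-ones vector $\mathbf x=\mathbf y$ we have $\mu^2=d^2$, $s=d$ and $v=2d(d-1)$. Eq. (1) therefore fails for some input whenever $d\ge2$ and $2\le K\le D$. With signed entries it can fail even as an upper bound. For $\mathbf x=(1,1)$, $\mathbf y=(2,-1)$ and $K=2\le D$, we have $t=1$ and $t_0=5$, so the true factor $5/6$ exceeds the printed factor $9/14$.

**Remark 2 (size of the gain).** Yu, Li, and Li model ReLU features by independent standard half-normal coordinates. In that model, the strong law of large numbers gives $t_0\to\pi^2/4$ and $t\to1+\pi^2/4$ almost surely as $d\to\infty$. Their constant $2/(2+\pi^2/4)\approx0.448$ thus becomes $2/(3+\pi^2/4)\approx0.366$. The limiting variance reduction is about $48\%$ for $K=4$ and $55\%$ for $K=8$, provided $K\le D$. The printed formula gives about $41\%$ and $48\%$, so it understates the benefit of SRM here.

**Complex weights.** A change of weights removes the second sum in (4). Draw the entries of $\mathbf W_1,\mathbf W_2$ independently and uniformly from the four fourth roots of unity, and keep the same feature maps. Use the inner product $\langle\mathbf u,\mathbf u'\rangle=\sum_\ell u_\ell\overline{u'_\ell}$ and the variance $\mathrm{Var}(Z)=\mathrm E|Z-\mathrm EZ|^2$.

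**Theorem 2.** *With these complex weights, Eq. (1) holds as printed for all $1\le K\le D$ and all $\mathbf x,\mathbf y\in\mathbb R^d$ with $\langle\mathbf x,\mathbf y\rangle\ne0$.*

*Proof.* Now $a_i=(\mathbf W_1\mathbf x)_i\overline{(\mathbf W_1\mathbf y)_i}$, and likewise for $b_i$. Each is distributed as

$$\mu+\sum_{p\ne q}x_py_q\,w_p\overline{w_q}.$$

Since $\mathrm E(w_p)=\mathrm E(w_p^2)=0$ and $|w_p|=1$, the variables $w_p\overline{w_q}$, indexed by ordered pairs $p\ne q$, have mean zero and are orthonormal. Thus $a_i$ and $b_i$ have mean $\mu$ and variance $\sum_{p\ne q}x_p^2y_q^2=t_0\mu^2$. The proof of Theorem 1 applies with this variance in place of $v$ and with $|c_i|^2$ in place of $c_i^2$. ∎

## Conclusion

Conditioning on one projection matrix gives the exact variance of SRM in a few lines. For $K\le D$ and non-orthogonal inputs, the reduction factor has the form stated by Yu, Li, and Li (2021), with the parameter corrected to Eq. (2). Under the same conditions, their printed factor is an upper bound for non-negative features and is exact for weights drawn from the fourth roots of unity.
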